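# A Short Proof of the Correlation Bound for Sparse Proximate Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelger and Xiong bound from below the probability that sparse proximate factors have a high generalized correlation with the latent factors. This note gives a short, self-contained proof based on the singular value decomposition, Weyl's inequality and Cauchy–Schwarz. We assume a fixed number of strong factors, a bounded error covariance matrix, and a uniform law of large numbers for sample second moments involving the errors. The multi-factor bound is recovered exactly for loadings bounded in probability, as originally assumed, and without the restriction on overlapping loadings. For unbounded loadings it holds at all but countably many values of its tuning constant. The one-factor bound follows with an arbitrarily small relative loss in the threshold. Two examples show that this loss cannot be removed, and that fourth-moment conditions with $\sqrt N/T\to0$ cannot replace the uniform law.

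**Keywords:** Factor Models, Principal Components, Hard Thresholding, Generalized Correlation

**JEL classification:** C14, C38, C55

## 1 Introduction

Principal component analysis (PCA) estimates latent factors by averaging over a whole cross-section, which makes the estimates difficult to read. Pelger and Xiong (2018, 2019) keep only the $m$ largest weights of each component. The resulting *proximate factors* are generally inconsistent, but they can be highly correlated with the latent factors. The main theorem of Pelger and Xiong (2018, Theorem 2) quantifies this for $K$ factors. The generalized correlation exceeds a level $K-\theta$ with a probability controlled by the extremes of the loadings. Their Theorem 1 gives the level $1/(1+\theta)$ for one factor.

We derive both bounds from one finite-sample inequality. We regress the proximate factors on the latent factors and apply Cauchy–Schwarz once. This gives the level $K^2/(K+\theta)$, up to a factor $1+o_p(1)$ in $\theta$. That level equals $1/(1+\theta)$ when $K=1$ and always exceeds $K-\theta$.

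The only earlier proof we know is that of Pelger and Xiong. They describe three challenges: a uniform convergence rate for the loadings within the theory of Bai and Ng (2002), dependence among the selected errors, and non-orthogonality of the proximate factors. Here each takes a few lines.

- Uniform consistency follows by projecting one singular vector equation. No rate and no earlier PCA asymptotics are needed.
- One bound on a quadratic form handles the errors of all sparse portfolios at once.
- The finite-sample inequality holds for arbitrary weights. We never expand the generalized correlation, need no condition on overlap, and use one argument for every $K$.

Two qualifications apply. First, the 2018 presentation states its error conditions only in words. We make them precise in Assumption 2, and we show that the fourth-moment conditions of the 2019 version do not suffice throughout the range $\sqrt N/T\to0$. Second, the one-factor bound is false at its exact threshold, so we prove it with an arbitrarily small relative loss. The multi-factor theorem needs no such loss.

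Several ingredients come from earlier work. The estimator, the noise level $(1+h(m))\sigma_e^2$, the matrix $B$ and the comparison of estimated with population order statistics are due to Pelger and Xiong. Bai and Ng (2020) simplify PCA theory through the spectral norm of the errors and alternative rotation matrices, and we follow them in both respects. Our projection step is an elementary case of the argument of Wedin (1972). Much finer row-wise results for PCA appear in Fan, Yan and Zheng (2024). Fan and Liao (2019) also split weighted averages into signal and noise, for weights that diversify the noise away.

Section 2 sets up the model. Section 3 states the results, Section 4 gives the two examples, and Section 5 concludes. The Appendix contains the proofs, and the main argument is complete in A.1–A.3.

## 2 Model Setup

### 2.1 Estimator

The panel is
$$X=\Lambda F^\top+e,\qquad \Lambda\in\mathbb R^{N\times K},\quad F\in\mathbb R^{T\times K}.$$
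Unit $i$ has loading $\lambda_i\in\mathbb R^K$ and error series $e_i\in\mathbb R^T$. The integers $K$ and $m$ are fixed and $N,T\to\infty$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm row}$ for the largest Euclidean norm of a row. The $m$-th largest absolute entry of a vector $v$ is $|v|_{(m)}$.

The estimator has three steps.

1. Let $\hat S=\operatorname{diag}(\hat s_1,\dots,\hat s_K)$ contain the $K$ largest eigenvalues of $XX^\top/(NT)$ in decreasing order. Let $\hat\Lambda$ contain the eigenvectors, with $\hat\Lambda^\top\hat\Lambda=NI_K$. The PCA factors are $\hat F=X^\top\hat\Lambda/N$. (Appendix A.4 covers centered PCA.)
2. In each column $\hat\Lambda_j$, keep the $m$ entries of largest absolute value, set the others to zero, and rescale to a unit vector $w_j$. Put $W=[w_1,\dots,w_K]$.
3. The proximate factors are $\tilde F=X^\top W(W^\top W)^{-1}$.

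Let $P$ and $\tilde P$ be the orthogonal projections onto the column spaces of $F$ and $X^\top W$. The generalized correlation is
$$\rho=\operatorname{tr}\big((F^\top F)^{-1}F^\top\tilde F(\tilde F^\top\tilde F)^{-1}\tilde F^\top F\big)=\operatorname{tr}(P\tilde P).$$
If an inverse does not exist, we set $\rho=0$.

### 2.2 Assumptions

Let $\Sigma_e=(\sigma_{il})$ be the covariance matrix of the errors in one period, and let $\sigma_e^2=\max_i\sigma_{ii}$. Throughout, $M$ is a positive constant.

**Assumption 1 (Factors and loadings).** $F^\top F/T\xrightarrow{p}\Sigma_F$ and $\Lambda^\top\Lambda/N\xrightarrow{p}\Sigma_\Lambda$, and both limits are positive definite.

**Assumption 2 (Errors).** $\|\Sigma_e\|\le M$, $\sigma_e^2\ge1/M$, and
$$\Delta:=\max_{i,l}\Big|\frac{e_i^\top e_l}{T}-\sigma_{il}\Big|=o_p(1),\qquad \max_i\frac{\|F^\top e_i\|}{T}=o_p(1).\tag{1}$$

Condition (1) is the usual consequence of weak dependence and light tails. For instance, it holds under the mixing and exponential-tail conditions of Fan, Liao and Mincheva (2013). It also holds if, for some $p\in[4,8]$,
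$$E\big|T^{-1/2}(e_i^\top e_l-T\sigma_{il})\big|^p\le M,\qquad E\big\|T^{-1/2}F^\top e_i\big\|^4\le M\qquad\text{for all }i,l,\tag{2}$$
and $N=o(T^{p/4})$. Indeed, by Markov's inequality and a union bound, the two maxima exceed $x$ with probability at most $MN^2/(x^pT^{p/2})$ and $MN/(x^4T^2)$.

Pelger and Xiong (2019) impose fourth moments, the case $p=4$. The case $p=8$ covers the whole range $\sqrt N/T\to0$ in which their uniform rate for the loadings tends to zero.

Let $S=\operatorname{diag}(s_1,\dots,s_K)$ contain the eigenvalues of $\Sigma_F\Sigma_\Lambda$ in decreasing order. Following Pelger and Xiong (2019), define
$$h(m)=\frac1{\sigma_e^2}\max_{|J|=m}\Big(\sum_{i,l\in J,\ i\ne l}\sigma_{il}^2\Big)^{1/2},\qquad \nu=(1+h(m))\sigma_e^2 .$$

## 3 Theoretical Results

### 3.1 Consistency

**Proposition 1.** *Under Assumptions 1 and 2, $\hat S\xrightarrow{p}S$ and $\|\hat\Lambda-\Lambda H_0\|_{\rm row}=o_p(1)$, where $H_0=F^\top\hat F(\hat F^\top\hat F)^{-1}=O_p(1)$.*

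From now on $H$ is any matrix, possibly random, such that the rotated population loadings $U=\Lambda H$ satisfy
$$\delta:=\|\hat\Lambda-U\|_{\rm row}=o_p(1).$$
Proposition 1 shows that one exists. With $U_j$ the $j$-th column of $U$, define
$$B=S^{1/2}U^\top WD^{-1},\qquad D=\operatorname{diag}(d_1,\dots,d_K),\qquad d_j=s_j^{1/2}U_j^\top w_j .$$
We show below that all $d_j$ are positive with probability tending to one. Pelger and Xiong (2018) specify $B$ up to scaling, and we fix the scale by making its diagonal equal to one. The off-diagonal entries measure how much each sparse portfolio loads on the other factors.

### 3.2 A Bound for Any Number of Factors

Let the columns of $Q$ be an orthonormal basis of the column space of $F$. Regressing the sparse portfolios on $Q$ gives
$$X^\top W=QA+R,\qquad A=Q^\top X^\top W,\qquad R=(I-P)e^\top W.\tag{3}$$

**Lemma 1.** *For any weights $W$ such that $A$ is invertible,*
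$$\rho\ge\frac{K^2}{K+\|RA^{-1}\|_F^2}.$$

The quantity $\|RA^{-1}\|_F^2$ is a noise-to-signal ratio. Bounding its two parts gives the next result.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and fix $\gamma,\varepsilon>0$. With probability tending to one, $\sigma_{\min}(B)\ge\gamma$ implies*
$$\rho\ge\frac{K^2}{K+(1+\varepsilon)\Theta},\qquad \Theta=\frac{\nu}{m\gamma^2}\sum_{j=1}^K\frac1{s_j|U_j|_{(m)}^2}.$$

Thus any limit law for the $m$-th largest loadings yields a bound for $\rho$.

### 3.3 One-Factor Case

For $K=1$, write $\sigma_f^2=\Sigma_F$. Let $u_N=a_{1,N}z+b_{1,N}>0$ be the extreme value normalization, and let $G_{1,m}$ be the limit law of the $m$-th largest absolute loading:
$$\Pr(|\Lambda|_{(m)}\le u_N)\to G_{1,m}(z).\tag{4}$$
For i.i.d. loadings, suppose the maximum has limit law $G_1(z)=e^{-\tau}$. The number of exceedances of $u_N$ is then asymptotically Poisson, so (4) holds with $G_{1,m}(z)=e^{-\tau}\sum_{l<m}\tau^l/l!$. Dependent loadings lead to compound Poisson laws (Hsing, Hüsler and Leadbetter, 1988). The form of the law plays no role in the proofs.

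**Theorem 1.** *Let $K=1$, and let Assumptions 1 and 2 and (4) hold. Put*
$$\rho_0=\frac{\sigma_f^2u_N^2}{\frac{1+h(m)}m\sigma_e^2+\sigma_f^2u_N^2}.$$
*For every $\varepsilon>0$,*
$$\liminf\Pr\big(\rho\ge\rho_0-\varepsilon(1-\rho_0)\big)\ge1-G_{1,m}(z).$$

The loss is proportional to $1-\rho_0$, so the bound remains informative when $\rho_0\to1$.

### 3.4 Multi-Factor Case

Let $G^*_{j,m}(\tau)$ be the limit of $\Pr(|U_j|_{(m)}\le u_{j,N}(\tau))$ for deterministic levels $u_{j,N}(\tau)>0$. As in Pelger and Xiong (2018), the tails of the columns are asymptotically independent:
$$\Pr\big(|U_j|_{(m)}>u_{j,N}(\tau)\text{ for all }j\big)\to\pi:=\prod_{j=1}^K\big(1-G^*_{j,m}(\tau)\big).\tag{5}$$

**Theorem 2.** *Let Assumptions 1 and 2 and (5) hold. For $0<\gamma<1$ put*
$$\theta=\frac{(1+h(m))\sigma_e^2}{m\gamma^2}\sum_{j=1}^K\frac1{s_ju_{j,N}^2(\tau)},\qquad g(\gamma)=\limsup\Pr\big(\sigma_{\min}(B)<\gamma\big).$$

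*(a) For every $\varepsilon>0$,*
$$\liminf\Pr\Big(\rho\ge\frac{K^2}{K+(1+\varepsilon)\theta}\Big)\ge\pi-g(\gamma).$$

*(b) If $\max_i\|\lambda_i\|=O_p(1)$, then with $\rho_0=K-\theta$,*
$$\liminf\Pr(\rho\ge\rho_0)\ge\prod_{j=1}^K\big(1-G^*_{j,m}(\tau)\big)-g(\gamma).\tag{6}$$

*(c) Without the boundedness condition, (6) holds wherever $g$ is right-continuous, and hence for all but countably many $\gamma$.*

Part (b) is Theorem 2 of Pelger and Xiong (2018), whose assumptions include this boundedness condition. They also assume that no unit has a very large exposure to two factors. We do not need this, because overlap enters only through $\sigma_{\min}(B)$. Part (a) gives a positive threshold even when $\theta\ge K$, where (6) says nothing.

## 4 Examples

The examples explain the two qualifications in the Introduction. They are verified in Appendix A.5 and are not used in the proofs above or in A.1–A.3. Both have $K=1$ and i.i.d. Uniform$(0,1)$ loadings, independent of everything else.

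**Example 1 (Theorem 1 fails at $\varepsilon=0$).** Let $m=1$ and $N=T$, with i.i.d. standard normal errors. Let $f_t=\pm(1-1/\log(t+2))^{1/2}$, with independent fair signs. Take $u_N=1+z/N$ with $z<0$. All assumptions of Theorem 1 hold and $1-G_{1,1}(z)=1-e^z>0$, but $\Pr(\rho\ge\rho_0)\to0$.

**Example 2 (Fewer than eight moments do not suffice when $\sqrt N/T\to0$).** Fix $p\in[4,8)$ and set
$$m=4,\qquad N=\lfloor T^2/\log T\rfloor,\qquad q=T^{-p/4},\qquad \beta=T^{-(8-p)/16}.$$
Take mutually independent fair signs $f_t$, standard normals $\zeta_{it}$ for $i\ge0$, and marks $\xi_i\in\{0,\pm1\}$ with $\Pr(\xi_i=1)=\Pr(\xi_i=-1)=q/2$. Define the triangular array
$$e_{it}=\begin{cases}\zeta_{it},&\xi_i=0,\\ \sqrt{1-\beta^2}\,\zeta_{0t}+\xi_i\beta f_t,&\xi_i\ne0.\end{cases}$$
The errors are stationary, serially uncorrelated and uncorrelated with the factor. They satisfy (2), and $\Sigma_e$ has bounded row sums. Nevertheless $\rho\xrightarrow{p}1/2$, whereas (6) would give $\rho\ge2/3-o(1)$ with probability bounded away from zero. The reason is that thresholding selects a few units that share one error series.

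## 5 Conclusion

With strong factors and a uniform law of large numbers for the errors, the correlation bounds for proximate factors reduce to one regression and one Cauchy–Schwarz inequality. The remaining work is to bound the noise and the signal of a sparse portfolio. The same argument gives a sharper multi-factor threshold and allows overlapping weights.

## Appendix

In A.1–A.3 we divide $X$, $F$ and $e$ by $\sqrt T$. This leaves $\hat\Lambda$, $W$, $P$, $H_0$ and $\rho$ unchanged, and now $F^\top F\xrightarrow{p}\Sigma_F$. We work on events whose probability tends to one.

We have $\|e\|^2\le M+N\Delta$, $\|e_i\|^2\le M+\Delta$ and $\|Pe_i\|\le\|F^\top e_i\|/\sigma_{\min}(F)$. The assumptions therefore give
$$\|e\|=o_p(\sqrt N),\qquad\|e\|_{\rm row}=O_p(1),\qquad\|eP\|_{\rm row}=o_p(1).\tag{7}$$

### A.1 Proof of Proposition 1

The nonzero squared singular values of $\Lambda F^\top/\sqrt N$ are the eigenvalues of $(F^\top F)(\Lambda^\top\Lambda/N)$. By Weyl's inequality, adding $e/\sqrt N$ moves each singular value by at most $\|e\|/\sqrt N=o_p(1)$. Hence $\hat S\xrightarrow{p}S$.

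Let $\hat Q$ contain the $K$ leading right singular vectors of $X$, so that
$$X^\top\hat\Lambda=N\hat Q\hat S^{1/2},\qquad X\hat Q=\hat\Lambda\hat S^{1/2},\qquad H_0=F^\top\hat Q\hat S^{-1/2}=O_p(1).$$
Multiplying the first equation by $I-P$ removes the factors and gives
$$\eta:=\|(I-P)\hat Q\|\le\frac{\|e\|}{\sqrt{N\hat s_K}}=o_p(1).\tag{8}$$
The second equation says $\hat\Lambda-\Lambda H_0=e\hat Q\hat S^{-1/2}$. Splitting $\hat Q=P\hat Q+(I-P)\hat Q$ gives
$$\|e\hat Q\|_{\rm row}\le\|eP\|_{\rm row}+\eta\|e\|_{\rm row}=o_p(1).\qquad\blacksquare$$

### A.2 Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Since $A$ is invertible, $W$ and $X^\top W$ have rank $K$. Put $Y=X^\top WA^{-1}=Q+RA^{-1}$. Then $\tilde PY=Y$, $Q^\top R=0$ and $\rho=\|\tilde PQ\|_F^2$. By Cauchy–Schwarz,
$$K^2=\big(\operatorname{tr}Q^\top Y\big)^2=\big(\operatorname{tr}(\tilde PQ)^\top Y\big)^2\le\rho\,\|Y\|_F^2=\rho\,\big(K+\|RA^{-1}\|_F^2\big).\qquad\blacksquare$$

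**Proof of Proposition 2.** Each $w_j$ is a unit vector with at most $m$ nonzero entries, so $\|w_j\|_1\le\sqrt m$.

*Noise.* The diagonal terms of $w_j^\top\Sigma_ew_j$ sum to at most $\sigma_e^2$. By Cauchy–Schwarz, the other terms sum to at most $h(m)\sigma_e^2$. Since $\nu\ge1/M$, the columns of $R$ satisfy
$$\|R_j\|^2\le\|e^\top w_j\|^2\le\nu+m\Delta=(1+o_p(1))\nu.\tag{9}$$

*Signal.* The number $\hat\Lambda_j^\top w_j$ is the norm of the $m$ retained entries of $\hat\Lambda_j$. It is at least $\sqrt m$, because the entries of $\hat\Lambda_j$ have mean square one. It is also at least $\sqrt m\,|\hat\Lambda_j|_{(m)}\ge\sqrt m\,(|U_j|_{(m)}-\delta)$. Replacing $\hat\Lambda_j$ by $U_j$ in $\hat\Lambda_j^\top w_j$ costs at most $\sqrt m\,\delta$. Therefore
$$d_j\ge(1-2\delta)\sqrt{ms_j}\,\max\{1,|U_j|_{(m)}\}.\tag{10}$$
In particular, $d_j>0$ and $\|D^{-1}\|=O_p(1)$.

*Cross-exposures.* Because $F^\top P=F^\top$,
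$$XP\hat Q-U\hat S^{1/2}=(\Lambda H_0-U)\hat S^{1/2}+eP\hat Q.$$
The rows of the right side are uniformly $o_p(1)$, by Proposition 1, the definition of $U$, and (7). Transposing and multiplying by $WD^{-1}$ gives
$$(\hat Q^\top Q)\,AD^{-1}=(\hat SS^{-1})^{1/2}B+o_p(1).$$
Since $\|\hat Q^\top Q\|\le1$ and $\hat SS^{-1}\xrightarrow{p}I$, the event $\sigma_{\min}(B)\ge\gamma$ implies $\sigma_{\min}(AD^{-1})\ge\gamma-o_p(1)$.

On that event $A$ is therefore invertible, and (9) and (10) give
$$\|RA^{-1}\|_F^2\le\frac1{\sigma_{\min}(AD^{-1})^2}\sum_{j=1}^K\frac{\|R_j\|^2}{d_j^2}\le(1+o_p(1))\,\Theta.$$
Lemma 1 completes the proof. $\blacksquare$

### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Take $H=H_0$ and $\gamma=1$, and note that $B=1$. By (8),
$$\hat s_1H_0^2=(F^\top\hat Q)^2=\|F\|^2(1-\eta^2)\xrightarrow{p}\sigma_f^2 .$$
Put $\theta_1=\nu/(m\sigma_f^2u_N^2)$, so that $\rho_0=1/(1+\theta_1)$. On the event $|\Lambda|_{(m)}>u_N$ we have $\Theta\le(1+o_p(1))\theta_1$. Apply Proposition 2 with $\varepsilon/2$. On this event, apart from a set of vanishing probability,
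$$1-\rho\le\frac{(1+\varepsilon)\theta_1}{1+(1+\varepsilon)\theta_1}\le(1+\varepsilon)(1-\rho_0).$$
Now use (4). $\blacksquare$

**Proof of Theorem 2.** (a) On the event in (5) we have $\Theta\le\theta$. Remove the event $\sigma_{\min}(B)<\gamma$ and apply Proposition 2.

(b) We may assume $\pi>0$. By Proposition 1, $\|U\|_{\rm row}=O_p(1)$, so (5) forces the levels $u_{j,N}(\tau)$ to stay bounded. Hence $\theta\ge c$ for a constant $c>0$. With $\varepsilon=c/K$,
$$(K-\theta)\big(K+(1+\varepsilon)\theta\big)=K^2-\theta\big((1+\varepsilon)\theta-c\big)\le K^2.$$
The threshold in (a) is thus at least $K-\theta$.

(c) Apply (a) with $\gamma'\in(\gamma,1)$ in place of $\gamma$ and with $1+\varepsilon=(\gamma'/\gamma)^2$. The threshold becomes $K^2/(K+\theta)\ge K-\theta$, and the probability bound is $\pi-g(\gamma')$. Let $\gamma'\downarrow\gamma$. The monotone function $g$ has at most countably many discontinuities. $\blacksquare$

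### A.4 Variants

**Centered PCA.** Suppose PCA is applied to the centered panel and the sample mean $\bar f$ of the factors is $o_p(1)$. Centering does not increase $\|e\|$ or $\|e_i\|$. In the original scale, it changes $F^\top e_i/T$ by at most $\|\bar f\|\|e_i\|/\sqrt T$, and it changes $F^\top F/T$ and $P$ by $o_p(1)$. Hence A.1 applies to the centered panel, and $\eta=o_p(1)$ also holds for the uncentered $P$. The columns of $\hat Q$ are centered, so the formula for $H_0$ is unaffected. Sections A.2 and A.3 then apply unchanged.

**Unrotated loadings.** Suppose $\Sigma_\Lambda=I$, $\Sigma_F=S$ has distinct diagonal entries, and $\max_i\|\lambda_i\|=O_p(1)$. Proposition 1 gives $H_0^\top H_0\xrightarrow{p}I$. By (8), $\hat Q^\top P\hat Q\xrightarrow{p}I$, and so $H_0^\top S^{-1}H_0\xrightarrow{p}S^{-1}$. Only diagonal sign matrices solve both limiting equations. We may therefore take $H$ to be such a matrix, and (5) becomes a condition on $\Lambda$ itself.

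**Fourth moments only.** Assumption 2 enters only through (7) and (9). Replace (1) by (2) with $p=4$ and $N=o(T^2)$. Then (7) still holds. Its row bounds need a union bound over only $N$ terms, and in the original scale $\|ee^\top/T-\Sigma_e\|_F=O_p(N/\sqrt T)$. For (9) there are two options.

- Suppose that, with probability tending to one, the selected units lie in a set $C$ that is independent of $e$ and has $|C|=o_p(T)$. A union bound over pairs in $C$, conditional on $C$, gives (9). The theorems then hold as stated.
- Without such a set, use $\|e^\top w_j\|\le\sqrt m\,\|e\|_{\rm row}$. The theorems then hold with $1+h(m)$ replaced by $m$.

### A.5 Verification of the Examples

**Example 1.** Here $\sigma_f^2=\sigma_e^2=1$, $h(1)=0$ and $\rho_0=1/2+O(1/T)$. Put $r_T=\sqrt{\log T/T}$. Gaussian tail bounds give Assumption 2. They also give, uniformly in $i$,
$$\frac{\|PX_i\|^2}T\le1-\frac1{\log(T+2)}+O_p(r_T),\qquad\frac{\|(I-P)X_i\|^2}T=1+O_p(r_T),$$
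where $X_i$ is the series of unit $i$. The proximate factor is $\pm X_i$ for a single $i$, and $\rho/(1-\rho)$ is the ratio of these two quantities. Hence $\rho\le1/2-1/(8\log T)<\rho_0$ with probability tending to one.

**Example 2.** We have $\sigma_{ii}=1$ and $0\le\sigma_{il}\le q^2$ for $i\ne l$. Thus the row sums of $\Sigma_e$ are at most $1+Nq^2\le2$, and $h(4)\to0$.

Given the marks, the periods are i.i.d. and each variable has uniformly bounded moments of every order. The conditionally centered sums in (2) therefore have bounded moments. The conditional means contribute $O(T^{p/2}q^2)=O(1)$ and $O(T^2\beta^4q)=O(1)$. This proves (2).

The unmarked rows of $e$ have spectral norm $O_p(\sqrt N)$, by the standard bound for Gaussian matrices. The marked rows have squared Frobenius norm $O_p(NqT)=O_p(N)$. Hence $\hat s_1\xrightarrow{p}1/3$, and the inequality in (8) gives $\eta=O_p(T^{-1/2})$. For a suitable choice of sign, $\|\hat Q-F/\sqrt T\|=O_p(T^{-1/2})$. Uniformly in $i$,
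$$\hat s_1^{1/2}\hat\lambda_i=\frac{X_i^\top\hat Q}{\sqrt T}=\lambda_i+\beta\xi_i+O_p(r_T),\qquad r_T=o(\beta).$$

The number of units with $\xi_i=1$ and $\lambda_i>1-\beta/2$ is binomial with mean
$$Nq\beta/4\asymp T^{3(8-p)/16}/\log T\to\infty.$$
With probability tending to one, these units outrank every unit with $\xi_i\neq1$. The four selected units then have $\xi_i=1$, $\lambda_i=1-o_p(1)$ and positive weights. So $\tilde F$ is proportional to $(1+o_p(1))F+\sqrt{1-\beta^2}\,\zeta_0$, and $\rho\xrightarrow{p}1/2$.

Finally, take $H=\sqrt3$, $u_{1,N}(\tau)=\sqrt3(1-\tau/N)$ with $\tau>0$, and $\gamma^2=3/4$. Then $\rho_0\to2/3$ and $g(\gamma)=0$. The right side of (6) equals $\Pr(\mathrm{Poisson}(\tau)\ge4)>0$, while the left side is zero.

## References

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

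Fan, J. and Y. Liao (2019). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. arXiv:1908.01252.

Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75, 603–680.

Fan, J., Y. Yan and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hsing, T., J. Hüsler and M. R. Leadbetter (1988). On the exceedance point process for a stationary sequence. *Probability Theory and Related Fields* 78, 97–112.

Pelger, M. and R. Xiong (2018). Interpretable sparse proximate factors for large dimensions. Presentation, 9th Western Conference in Financial Mathematics, November 16.

Pelger, M. and R. Xiong (2019). Interpretable sparse proximate factors for large dimensions. arXiv:1805.03373, version dated April 3, 2019. Our comparisons rely on Sections 1–3.3 of this version and make no claim about later ones.

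Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.
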